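\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Lower Bounds for Cost Selection in DRO]{Lower Bounds for Data-Driven Transport Cost Selection in Distributionally Robust Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{BKZM} proposed learning the transport cost of a distributionally robust optimization (DRO) problem from data, and showed that in linear models this yields adaptive regularization. We determine, up to logarithmic factors, what the proposal can achieve in the worst case over bounded convex Lipschitz losses on the unit ball of $\R^d$ with a finite sample space. If the cost is an arbitrary function of the first $m$ of $n$ observations, the minimax excess risk is
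\[
n^{-1/2}+\min\{d/n,\ (m+1)^{-1/2}\}.
\]
This rate is already attained by the better of two simpler methods: empirical risk minimization on all the data, and ridge regularization on the $m$ observations alone. The lower bound holds for every DRO minimizer, even when an oracle tunes the radius and up to order $d/\log^2 d$ linear parameters of the cost. In particular, on this class no fixed transport cost can replace regularization. The main ingredient is a convex problem that overfits under every reweighting of the sample.
\end{abstract}
\maketitle

\section{Introduction}

Given independent observations $Z_1,\dots,Z_n$ from a distribution $P$, with empirical measure $P_n$, optimal transport DRO estimates a decision $\beta$ by solving
\begin{equation}\label{DRO}
\min_{\beta}\ \max_{Q\in\cU^c_\delta(P_n)}\E_Q[l(Z,\beta)],
\qquad \cU^c_\delta(P_n)=\{Q:D_c(P_n,Q)\le\delta\}.
\end{equation}
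Here $l$ is a loss, $\delta$ is a radius, and $D_c(P_n,Q)$ is the least expense of turning $P_n$ into $Q$ when moving a unit of mass from $z$ to $z'$ costs $c(z,z')$.

For several linear models, a cost built from a norm turns \eqref{DRO} into norm regularization; see \citet{BKM} and \citet{SKE}. \citet{BKZM} proposed fitting $c$ by metric learning and choosing $\delta$ by cross-validation. Their Theorem~1 identifies Mahalanobis costs with adaptive ridge-type penalties. They recommend the method also for general convex losses, where no such identity is available, and give an algorithm for that case. \citet{OFZL} go further and train the cost end to end.

Our goal is to find out how far the method can be taken in that generality. There is a natural benchmark. For convex Lipschitz losses on the unit ball of $\R^d$, a ridge penalty gives excess risk $O(n^{-1/2})$ in every dimension \citep{BE,SSSS}. Without a penalty the rate is $n^{-1/2}+d/n$, up to a logarithm \citep{Feldman,CLY}. If a well-chosen cost could always play the part of a regularizer, then \eqref{DRO} would attain the first rate.

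Our main contribution is to show that it cannot, unless choosing the cost takes as much data as solving the problem. Suppose that the cost is any function of the first $m$ observations. Theorem~\ref{T-lower} gives, for large $d$, a convex Lipschitz loss on a finite sample space for which, under some $P$ and with probability at least $9/10$, every solution of \eqref{DRO} at every radius has excess risk at least of order
\begin{equation}\label{rate}
\min\Big\{\frac{d}{n\log d},\ \frac1{\sqrt{m+1}}\Big\}.
\end{equation}
The cost need not be a metric, symmetric or finite, and it may be designed for the loss. The bound persists if order $d/\log^2d$ linear parameters of the cost, such as the entries of a Mahalanobis matrix, are afterwards tuned with knowledge of $P$. With $m=0$, it says that every fixed cost leaves a constant excess risk until $n$ is of order $d/\log d$, on a problem that ridge regularization learns from a number of observations independent of $d$. Theorem~\ref{T-upper} and Corollary~\ref{C-rate} show that both the rate and the number of parameters are sharp up to logarithms.

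The closest earlier results concern empirical risk minimization, the case in which the uncertainty set is $\{P_n\}$. \citet{SSSS} showed that a unique empirical minimizer can overfit in dimension exponential in $n$. \citet{Feldman} showed that some minimizer can overfit in linear dimension, and \citet{BL} recently showed that all of them can. At the price of a logarithm in the dimension, we extend the last conclusion to all transport costs and radii, and quantify the effect of learning the cost.

The known limitations of DRO are of other kinds. \citet{WLM} determine, for costs built from norms and affine decision rules, when an exact regularization formula exists. \citet{HNSS} and \citet{ZDKR} describe settings in which reweighting the sample reproduces the empirical minimizer. \citet{Lam} proves an asymptotic impossibility result in fixed dimension, and \citet{NK} show that Wasserstein DRO can have suboptimal regret in linear regression under distribution shift. We are not aware of an earlier lower bound on excess risk that grows with $d$ and holds for all transport costs.

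One difficulty is that the worst-case distribution in \eqref{DRO} can carry very uneven weights, over which the designer of the cost has much control. We meet it with Theorem~\ref{T-weights}, which constructs a convex problem that overfits for all weights at once.

\section{Limits of Cost Selection: Intuition and Interpretations}

This section is informal. A solution of \eqref{DRO} minimizes the expected loss under a worst-case distribution $Q$. If the solution is to avoid overfitting in our example, $Q$ must put mass on points that are possible under $P$ but missing from the sample. The cost has to lead the adversary to those points.

The sample space will contain $N$ pairs of special points, which we call probes. A hidden vector $\theta\in\{0,1\}^N$ makes one probe of each pair true, meaning that it can occur under $P$, and the other false. At any good decision the false probes have a larger loss than the true ones. So the adversary never moves mass to a true probe when a false one is available at no greater cost. A cost that does not know $\theta$ ranks a false probe among the first few destinations of a typical observation. Most true probes then receive no mass, whatever the radius. The remaining observations reveal $\theta$ slowly, which produces the second term in \eqref{rate}.

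This controls the support of $Q$ but not its weights. The adversary may remove almost all of the mass of an observation, and may leave different observations with weights of entirely different magnitudes. Our loss therefore has one block of coordinates for each of $O(N)$ magnitudes. A block stores a short hash of the set of points whose weights exceed its magnitude. The points that carry weight can disable only a small fraction of the blocks, and the other blocks together produce a large loss at every point of weight zero.

\section{Background on Convex Learning and Cost Selection Procedures}

\subsection{Losses and Optimal Transport Discrepancies}
Let $B$ be the Euclidean unit ball of $\R^d$ and write $[N]=\{1,\dots,N\}$. An \emph{admissible loss} consists of a finite set $\cZ$ and a function $l:\cZ\times B\to[-1,1]$ that is convex and $1$-Lipschitz in $\beta$. The risk and the excess risk are
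\[
F_P(\beta)=\E_P[l(Z,\beta)],\qquad \cE_P(\beta)=F_P(\beta)-\min_BF_P .
\]
A \emph{cost} is any $c:\cZ\times\cZ\to[0,\infty]$ with $c(z,z)=0$. We let $D_c(P_n,Q)$ be the minimum of $\E[c(U,V)]$ over couplings with $U\sim P_n$ and $V\sim Q$. For $0\le\delta<\infty$, the set $\cU^c_\delta(P_n)$ is a polytope of distributions on $\cZ$ that contains $P_n$. The minimum in \eqref{DRO} is taken over $B$.

\subsection{On Cost Selection Procedures}
A \emph{menu of size $r$} is a set of costs contained in a union of at most $2^r$ families of the form
\[
\{c_0+\lambda_1c_1+\dots+\lambda_rc_r:\lambda\in\R^r\},
\]
where $c_0$ takes values in $[0,\infty]$ and $c_1,\dots,c_r$ are real valued. An \emph{$(m,r)$-rule} is a map from $(Z_1,\dots,Z_m)$ to menus of size $r$. It may depend on the loss and on $n$. An $(m,0)$-rule learns a single cost from $m$ observations, and a $(0,0)$-rule is a fixed cost.

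Any list of $2^r$ costs is a menu of size $r$. So is the family used by \citet{BKZM} for labeled data $z=(x,y)$,
\begin{equation}\label{Maha}
c^\Phi_\Lambda(z,z')=(\Phi(x)-\Phi(x'))^T\Lambda(\Phi(x)-\Phi(x'))+\infty\cdot I(y\ne y'),
\end{equation}
where $\Phi$ is a given map into $\R^p$, $\Lambda$ ranges over the positive semidefinite matrices, and $r=p(p+1)/2$.

\section{Data-Driven Cost Selection and Its Minimax Rate}

Our main result is the following lower bound, proved in Appendix~\ref{A-lower}.

\begin{theorem}[Lower Bound for All Transport Costs]\label{T-lower}
There are universal constants $\kappa>0$ and $d_0$ such that, for all $d\ge d_0$, $n\ge1$ and $0\le m\le n$, some admissible loss has the following property. For every $(m,r)$-rule with $r\le\kappa d/\log^2d$ there is a distribution $P$ under which, with probability at least $9/10$,
\[
\cE_P(\hat\beta)\ge\kappa\min\Big\{\frac{d}{n\log d},\ \frac1{\sqrt{m+1}}\Big\}
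\]
simultaneously for every cost $c$ in the selected menu, every $\delta\ge0$ and every minimizer $\hat\beta$ of \eqref{DRO}.
\end{theorem}

Because the conclusion is simultaneous, it covers any way of choosing the radius, the member of the menu and the minimizer. For example, take $m=0$ and a feature map in \eqref{Maha} with $p\le\sqrt{\kappa d}/\log d$. Then no method of fitting $\Lambda$ and $\delta$, even on all the data, guarantees an excess risk of smaller order than $\min\{1,d/(n\log d)\}$.

Remark~\ref{R-ext} gives three extensions. The decision may range over all of $\R^d$, the adversary may reweight the sample before transporting it, and the loss may be taken infinitely differentiable and strictly convex in $\beta$.

For the converse we use the loss of a preliminary estimator as the only feature of the cost. Building the uncertainty set from the loss at a reference decision is an idea of \citet{SP23,SP26}, and the next result is a transport version of it.

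\begin{theorem}[A Matching Cost]\label{T-upper}
Let $l$ be admissible and $1\le m\le n/2$. There is an $(m,0)$-rule, taking values in a fixed list of at most $(3\sqrt n)^d$ metrics on $\cZ$, with the following property. For every $P$, with probability at least $3/4$, every minimizer of \eqref{DRO} with $\delta=13/\sqrt n$ has excess risk at most $C/\sqrt m$. The constant $C$ is universal.
\end{theorem}

The list is a data-independent menu of size $\lceil d\log_2(3\sqrt n)\rceil$, and selecting from it with half of the sample gives the rate $n^{-1/2}$. So the restriction on $r$ in Theorem~\ref{T-lower} is necessary up to logarithmic factors.

Let $\varepsilon_*(d,n,m)$ be the infimum of the numbers $\varepsilon$ with the following property. For each admissible loss there are an $(m,0)$-rule and a radius, which may depend on all the data, such that for every $P$, with probability at least $3/4$, all minimizers of \eqref{DRO} have excess risk at most $\varepsilon$.

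\begin{corollary}\label{C-rate}
There are universal constants $\kappa',C'>0$ such that for $d\ge d_0$, $n\ge3$ and $0\le m\le n$,
\begin{align*}
\varepsilon_*(d,n,m)&\ge\kappa'\Big(\frac1{\sqrt n}+\min\Big\{\frac d{n\log d},\frac1{\sqrt{m+1}}\Big\}\Big),\\
\varepsilon_*(d,n,m)&\le C'\Big(\frac1{\sqrt n}+\min\Big\{\frac{d\log n}n,\frac1{\sqrt{m+1}}\Big\}\Big).
\end{align*}
The same bounds hold if an oracle who knows $P$ chooses the radius and the minimizer.
\end{corollary}

Theorem~\ref{T-upper} and Corollary~\ref{C-rate} are proved in Appendix~\ref{A-upper}.

\section{Overfitting under Every Reweighting of the Sample}

The following result handles the weights of the worst-case distribution. Its proof is in Appendix~\ref{A-weights}.

\begin{theorem}\label{T-weights}
There is a universal constant $C_1$ such that the following holds for every $N\ge4$. In a Euclidean space of dimension at most $C_1N\log N$ there are a polytope $K$, with $0\in K\subset\{\|\xi\|\le\sqrt2\}$, and functions $R,g_1,\dots,g_N$, each a maximum of finitely many affine functions, such that:
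\begin{enumerate}
\item each $g_i$ is $\sqrt2$-Lipschitz, $g_i(0)=0$, and $0\le g_i\le1$ on $K$;
\item for every $y\in[0,\infty)^N$ and every minimizer $\xi$ of $R+\sum_iy_ig_i$ over $K$, we have $g_i(\xi)\ge1/4$ for all $i$ with $y_i=0$.
\end{enumerate}
\end{theorem}

To interpret this, give the point $i\in[N]$ the loss $g_i+\gamma R$ on $K$, and let $P$ be uniform. For small $\gamma>0$ these losses are $2$-Lipschitz. For any distribution supported on at most $N/2$ points, every minimizer of its expected loss has excess risk at least $1/10$. This bears on weighted data selection. \citet{HMSY} show that $d+1$ suitably weighted points reproduce the population minimizer when the losses are strictly convex. In our example, order $d/\log d$ points are needed even for a constant additive error.

The construction borrows three ideas. A loss defined as a maximal correlation with codewords comes from \citet{Feldman}. Letting the sample write a message that a convex term converts into a codeword comes from \citet{BL}. The hash in Lemma~\ref{L-hash} is a variant of the tree codes of \citet{Schulman}. What we add is the arrangement by magnitude of weight, and the argument that it works for every $y$.

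\section{Conclusion and Discussion}

Over convex Lipschitz losses, a learned cost can be far better than any fixed one: it can reduce the sample size needed for a constant accuracy from nearly $d$ to a constant. In the worst case, however, the whole gain comes from the data used to learn the cost, up to logarithmic factors.

Our lower bound uses a specially constructed loss and confines the adversary to its finite sample space. It makes no claim about linear or logistic regression with freely movable predictors, where norm costs do regularize. It also does not cover the smoothed objective that \citet{BKZM} use for computation. We leave open that case, the logarithmic factors in Corollary~\ref{C-rate}, and the rate for losses whose gradients have a Lipschitz constant independent of $d$.

\appendix
\section{Proof of Theorem \ref{T-lower}}\label{A-lower}

We start with a standard code, then define the loss and prove two lemmas about it. For a word $\omega\in[16]^{20k}$, let $\varphi(\omega)\in\R^{320k}$ be the concatenation of the indicator vectors of its letters, divided by $\sqrt{20k}$. This is a nonnegative unit vector, and $\ip{\varphi(\omega)}{\varphi(\omega')}$ is the fraction of positions at which $\omega$ and $\omega'$ agree.

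\begin{lemma}\label{L-code}
For every $k\ge1$ there are words $\omega_\theta\in[16]^{20k}$, $\theta\in\{0,1\}^k$, with $\ip{\varphi(\omega_\theta)}{\varphi(\omega_{\theta'})}\le1/4$ whenever $\theta\ne\theta'$.
\end{lemma}
\begin{proof}
Choose the words independently and uniformly. By Hoeffding's inequality, a given pair fails with probability at most $\exp(-40k(3/16)^2)<4^{-k}$. There are fewer than $4^k$ pairs.
\end{proof}

\subsection*{The loss and the distributions}
Let $N$ be the largest integer with $320N+C_1N\log N\le d$. Then $N$ is of order $d/\log d$, and $N\ge800$ if $d_0$ is large. Take $K,R,g_i$ from Theorem~\ref{T-weights}, adding unused coordinates so that $K\subset\R^{d-320N}$. Write $\beta=(u,\xi)$ with $u\in\R^{320N}$, and put
\[
\cK=\{\|u\|\le1\}\times K,\qquad \rho=\frac1{300\sqrt{m+1}},\qquad q=\min\Big\{\frac12,\frac N{640n}\Big\},
\]
and $\varepsilon=\min\{\rho,q\}/32$. Apply Lemma~\ref{L-code} with $k=N$ and set $u_\theta=\varphi(\omega_\theta)$. Let $\bar\varphi$ be the average of $\varphi$ over all words.

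The space $\cZ$ is the disjoint union of the \emph{words} $\omega\in[16]^{20N}$ and the \emph{probes} $(i,b)\in[N]\times\{0,1\}$. Define
\begin{align*}
l_0(\omega,\beta)&=4-\ip{\varphi(\omega)-(1-\rho)\bar\varphi}{u},\\
l_0((i,b),\beta)&=\max\Big\{g_i(\xi),\ 16\max_{\theta':\,\theta'_i\ne b}\big(\ip{u_{\theta'}}u-\tfrac34\big)\Big\},\\
l(z,\beta)&=l_0(z,\beta)+\gamma\,(R(\xi)-R(0))+20\operatorname{dist}(\beta,\cK).
\end{align*}
Here $\gamma>0$ is so small that $\gamma R$ is $1$-Lipschitz and $\gamma|R-R(0)|\le\varepsilon$ on $K$.

Each $l(z,\cdot)$ is convex and $37$-Lipschitz, and $|l(z,0)|\le4$. Hence $l(z,2\beta)/80$ is admissible. This rescaling only affects $\kappa$, so we work with $l$ on the ball $2B$, which contains $\cK$. The first two terms of $l$ are together $17$-Lipschitz. Projecting $\beta$ onto $\cK$ therefore lowers every $l(z,\cdot)$ by at least $3\operatorname{dist}(\beta,\cK)$, and all minimizers of \eqref{DRO} lie in $\cK$.

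Given $\theta\in\{0,1\}^N$, call the probes $(i,\theta_i)$ \emph{true} and the other probes \emph{false}. With probability $q$, the distribution $P_\theta$ draws a uniform true probe. Otherwise it draws a word with independent letters, each copied from $\omega_\theta$ with probability $\rho$ and uniform otherwise. Such a word satisfies $\E[\varphi(\omega)]=\rho u_\theta+(1-\rho)\bar\varphi$. At the point $(u_\theta,0)$ every true probe has loss zero. Comparing with that point gives, for $(u,\xi)\in\cK$,
\begin{equation}\label{excess}
\cE_{P_\theta}(u,\xi)\ge\frac\rho2\big(1-\ip{u_\theta}u\big)+\frac qN\sum_{i=1}^Ng_i(\xi)-\varepsilon .
\end{equation}
The first two terms on the right are nonnegative.

\subsection*{Rankings}
Given a cost $c$, each probe $z$ ranks all $2N$ probes by increasing $c(z,\cdot)$, with ties broken in a fixed order. Let $T\subset[N]$ be the set of indices of the probes in the sample. Say that $i\in T$ \emph{reaches} $i'$ if $(i',\theta_{i'})$ precedes every false probe in the ranking of $(i,\theta_i)$. Let $Y$ consist of $T$ and all indices reached from $T$. It depends on $c$ only through the rankings.

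\begin{lemma}\label{L-det}
Suppose that all probes in the sample are true and $|Y|\le N/2$. Then, for every $\delta\ge0$, every minimizer of \eqref{DRO} has excess risk at least $\varepsilon$ under $P_\theta$.
\end{lemma}
\begin{proof}
Let $\hat\beta=(\hat u,\hat\xi)\in\cK$ be a minimizer. If $\ip{u_\theta}{\hat u}<7/8$, then \eqref{excess} gives an excess risk of at least $\rho/16-\varepsilon\ge\varepsilon$.

Suppose instead that $\ip{u_\theta}{\hat u}\ge7/8$. Then $\|\hat u-u_\theta\|\le1/2$, so $\ip{u_{\theta'}}{\hat u}\le3/4$ for all $\theta'\neq\theta$. It follows that, as $\xi$ ranges over $K$:
\begin{enumerate}
\item[(a)] if $z=(i,\theta_i)$ is a true probe, then $l_0(z,(\hat u,\xi))=g_i(\xi)\le1$;
\item[(b)] if $z$ is a false probe or a word, then $l_0(z,(\hat u,\xi))$ is at least $2$ and does not depend on $\xi$.
\end{enumerate}
By the minimax theorem there is $Q\in\cU^c_\delta(P_n)$ such that $Q$ maximizes $F_Q(\hat\beta)$ over $\cU^c_\delta(P_n)$ and $\hat\beta$ minimizes $F_Q$. Fix a coupling of $P_n$ and $Q$ with cost at most $\delta$.

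Suppose that it sends positive mass from a sample point $z$ to a true probe $z'$ whose index is not in $Y$. If $z$ is a word, leave that mass at $z$ instead. If $z$ is a probe, then some false probe $z''$ precedes $z'$ in its ranking, so $c(z,z'')\le c(z,z')$; send the mass to $z''$ instead. In both cases the cost does not increase, and by (a) and (b) the expected loss at $\hat\beta$ strictly increases. This contradicts the choice of $Q$.

Thus $y_i=Q(\{(i,\theta_i)\})/\gamma$ vanishes for $i\notin Y$. By (a) and (b), $\hat\xi$ minimizes $R+\sum_iy_ig_i$ over $K$. Theorem~\ref{T-weights} gives $g_i(\hat\xi)\ge1/4$ for at least $N/2$ indices, and \eqref{excess} gives an excess risk of at least $q/8-\varepsilon\ge\varepsilon$.
\end{proof}

\begin{lemma}\label{L-count}
Fix the rankings, a set $T$ with $|T|\le N/32$, and $(\theta_i)_{i\in T}$. If the other coordinates of $\theta$ are independent and uniform, then $|Y|>N/2$ has probability at most $2^{-N/4}$.
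\end{lemma}
\begin{proof}
Go through $T$ in increasing order. Let $k_i$ be the number of indices reached by $i$ that are neither in $T$ nor reached by an earlier element of $T$. The sequence $(k_i)_{i\in T}$ determines $Y$ and the restriction of $\theta$ to $Y$. Indeed, start by marking the true probes with indices in $T$. At the turn of $i$, the newly reached true probes are exactly the first $k_i$ unmarked probes in the ranking of $(i,\theta_i)$, and we mark them.

Write $t=|T|$. Since $\sum_ik_i\le N$, there are at most $\binom{N+t}t\le(33\mathrm e)^{N/32}$ sequences. A sequence with $|Y|>N/2$ arises from at most $2^{N/2}$ of the $2^{N-t}$ possible vectors $\theta$. The probability is therefore at most $(66\mathrm e)^{N/32}2^{-N/2}$, which is at most $2^{-N/4}$ because $66\mathrm e<2^8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-lower}]
We first count the rankings that a menu can produce. They are determined by at most $8N^3$ comparisons of $c(z,z')$ with $c(z,z'')$, where $z,z',z''$ are probes. Within one family of the menu, each comparison is constant or is given by the sign of an affine function of $\lambda\in\R^r$. A set of $H$ affine functions on $\R^r$ has at most $(2H+1)^r$ sign vectors. So the menu produces at most $(34N^3)^r$ systems of rankings. This is at most $2^{N/8}$ when $r\le\kappa d/\log^2d$ and $\kappa$ is small enough.

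Let $\mathbf P$ be the joint law of a uniform $\theta$ and a sample from $P_\theta$. Let $G$ be the event that $|T|\le N/32$ and some cost in the selected menu has $|Y|>N/2$. Let $\mathbf P_0$ be obtained from $\mathbf P$ by replacing each word among the first $m$ observations with an independent uniform word.

Under $\mathbf P_0$, condition on the first $m$ observations and on the positions and values of all probes in the sample. This fixes the menu, $T$ and $(\theta_i)_{i\in T}$, and leaves the other coordinates of $\theta$ independent and uniform. Lemma~\ref{L-count} and a union bound give $\mathbf P_0(G)\le2^{-N/8}$.

The $\chi^2$ divergence of one letter from the uniform distribution is $15\rho^2$, and it bounds the Kullback--Leibler divergence. Hence $\mathrm{KL}(\mathbf P\|\mathbf P_0)\le300mN\rho^2$. The data processing inequality, applied to the indicator of $G$, yields
\[
\mathbf P(G)\le\frac{\mathrm{KL}(\mathbf P\|\mathbf P_0)+\log2}{(N/8)\log2}\le3500\,m\rho^2+\frac8N\le\frac1{20}.
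\]
Moreover $\E|T|\le nq\le N/640$, so $\mathbf P(|T|>N/32)\le1/20$.

It follows that for some $\theta$, with probability at least $9/10$ under $P_\theta$, every cost in the menu has $|Y|\le N/2$. On this event Lemma~\ref{L-det} applies to all these costs. Finally, $\varepsilon$ is at least a universal multiple of \eqref{rate}.
\end{proof}

\begin{remark}\label{R-ext}
(i) The loss is defined on $\R^d$, and the projection argument puts all minimizers in $\cK$. So the theorem also holds when \eqref{DRO} is unconstrained.

(ii) Replace $\cU^c_\delta(P_n)$ by the union of $\cU^c_\delta(P')$ over $P'$ in a nonempty compact convex set of distributions supported on the sample. This set may depend on all the data. The union is compact and convex, and the proof of Lemma~\ref{L-det} applies with $P'$ in place of $P_n$. In particular, the theorem covers divergence balls supported on the sample.

(iii) Mollifying $l$ and adding a small multiple of $\|\beta\|^2$ gives infinitely differentiable, strictly convex losses $l_k$ that converge to $l$ uniformly on $2B$ and are admissible after the same rescaling. For large $k$, Lemma~\ref{L-det} holds for $l_k$ with $\varepsilon/2$ in place of $\varepsilon$, and hence so does the theorem. If not, there is a subsequence of counterexamples with the same $\theta$ and $Y$, and with saddle points $(\beta_k,Q_k)\to(\beta,Q)$. For the loss $l$, the point $\beta=(u,\xi)$ minimizes $F_Q$, so it lies in $\cK$, and its excess risk is at most $\varepsilon/2$. By \eqref{excess}, $\ip{u_\theta}u\ge7/8$, so (a) and (b) hold at $u$. For large $k$, the true probes therefore have strictly smaller loss $l_k(\cdot,\beta_k)$ than all other points. The rerouting argument shows that $Q_k$, and thus $Q$, gives no mass to true probes with index outside $Y$. The last paragraph of the proof of Lemma~\ref{L-det} now gives $\beta$ an excess risk of at least $\varepsilon$, a contradiction.
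\end{remark}

\section{Proofs of Theorem \ref{T-upper} and Corollary \ref{C-rate}}\label{A-upper}

We use two known facts about admissible losses.

\textbf{Fact 1} \citep{BE,SSSS}. The minimizer over $B$ of $F_{P_m}(\beta)+\|\beta\|^2/\sqrt m$ has expected excess risk at most $C_0/\sqrt m$, where $C_0$ is universal.

\textbf{Fact 2} \citep[Theorem 1]{CLY}. If $0<\epsilon<1$ and $n\ge3d\log(40/\epsilon)/\epsilon+40/\epsilon^2$, then with probability at least $3/4$ every minimizer of $F_{P_n}$ over $B$ has excess risk at most $40\epsilon$.

\begin{proof}[Proof of Theorem \ref{T-upper}]
Fix an $n^{-1/2}$-net of $B$ with at most $(3\sqrt n)^d$ points. Compute the estimator of Fact~1 from the first $m$ observations, and let $\beta_0$ be a nearest point of the net. Then $F_{P_m}(\beta_0)\le\min_BF_{P_m}+2/\sqrt m$. By Markov's inequality, $\cE_P(\beta_0)\le(8C_0+1)/\sqrt m$ with probability at least $7/8$. Choose the metric
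\[
c(z,z')=|l(z,\beta_0)-l(z',\beta_0)|+n^{-1/2}I(z\ne z').
\]

Let $P'$ be the empirical measure of the last $n-m$ observations. Let $W$ be the Wasserstein distance of order one between the laws of $l(Z,\beta_0)$ under $P'$ and under $P$. It is the integral over $[-1,1]$ of the absolute difference of the two distribution functions, so $\E[W]\le(n-m)^{-1/2}\le\sqrt{2/n}$. With probability at least $7/8$ we have $W\le12/\sqrt n$. In that case $D_c(P',P)\le\delta$, and therefore
\[
Q=\frac mnP_m+\Big(1-\frac mn\Big)P\in\cU^c_\delta(P_n).
\]
Every $Q'\in\cU^c_\delta(P_n)$ satisfies $|F_{Q'}(\beta_0)-F_{P_n}(\beta_0)|\le\delta$. So any minimizer $\hat\beta$ of \eqref{DRO} satisfies
\[
F_Q(\hat\beta)\le\max_{Q'\in\cU^c_\delta(P_n)}F_{Q'}(\beta_0)\le F_Q(\beta_0)+2\delta .
\]
Rearranging gives
\[
\Big(1-\frac mn\Big)\big(F_P(\hat\beta)-F_P(\beta_0)\big)\le\frac mn\big(F_{P_m}(\beta_0)-F_{P_m}(\hat\beta)\big)+2\delta\le\frac1{\sqrt m}+2\delta .
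\]
Since $m\le n/2$, the result follows on the intersection of the two events.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C-rate}]
The cost $I(z\ne z')$ with $\delta=0$ gives empirical risk minimization, so Fact~2 gives the upper bound $O(n^{-1/2}+d\log n/n)$. The upper bound $O((m+1)^{-1/2})$ is trivial for $m=0$. For $m\ge1$ it follows from Theorem~\ref{T-upper}, applied with $\min\{m,\lfloor n/2\rfloor\}$ observations.

In view of Theorem~\ref{T-lower}, it remains to prove a lower bound of order $n^{-1/2}$ that holds against the oracle. Take $\cZ=\{-1,1\}$, $l(z,\beta)=-z\beta_1$ and $\E_P[Z]=1/(16\sqrt n)$. For fair signs and $n\ge3$, the sample mean is negative with probability at least $5/16$. By Pinsker's inequality, under $P$ it is negative with probability greater than $1/4$. On that event, for any cost and radius, the robust objective at a point with $\beta_1>0$ is at least $F_{P_n}(\beta)>0$, while its value at the origin is zero. So every minimizer has $\beta_1\le0$ and excess risk at least $1/(16\sqrt n)$.
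\end{proof}

\section{Proof of Theorem \ref{T-weights}}\label{A-weights}

Put $L=148N$, $M=N^2$ and $k=\lceil\log_2(3NL^2)\rceil$. We call the elements of $[L]$ \emph{levels}, and write $\mathbf 1_A\in\mathbb F_2^N$ for the indicator vector of $A\subset[N]$. We first choose the hash functions.

\begin{lemma}\label{L-hash}
There are linear maps $H_1,\dots,H_L:\mathbb F_2^N\to\mathbb F_2^k$ with the following property. Take any $h\ge1$ and any list of pairs $(i_1,s_1),\dots,(i_h,s_h)$ in $[N]\times\{0,\dots,L-1\}$, and set $\Delta_j=\sum_{p:\,s_p<j}\mathbf 1_{\{i_p\}}$. Then fewer than $h$ levels $j$ satisfy both $\Delta_j\ne0$ and $H_j\Delta_j=0$.
\end{lemma}
\begin{proof}
Choose the maps independently and uniformly. Fix a list of length $h$ and $h$ levels at which $\Delta_j\ne0$. The probability that $H_j\Delta_j=0$ at all of them is $2^{-kh}$. The total failure probability is at most $\sum_{h\ge1}(NL)^hL^h2^{-kh}\le\sum_{h\ge1}3^{-h}<1$.
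\end{proof}

\subsection*{The construction}
Take the words of Lemma~\ref{L-code} for this $k$, and for $A\subset[N]$ define
\[
E_j(A)=\varphi(\omega_{H_j\mathbf 1_A})\in\R^{320k}.
\]
These are nonnegative unit vectors, and $\ip{E_j(A)}{E_j(A')}\le1/4$ unless $H_j(\mathbf 1_A+\mathbf 1_{A'})=0$. A vector $\tau\in\{0,\dots,L\}^N$ determines an increasing chain of sets
\[
A_j(\tau)=\{i:\tau_i<j\},\qquad 0\le j\le L,
\]
with $A_0(\tau)=\emptyset$.

Our space consists of the points $\xi=(v,w_1,\dots,w_L)$ with $v\in\R^N$ and $w_j\in\R^{320k}$. Its dimension is $N+320kL=O(N\log N)$, and we give it the Euclidean norm
\[
\|\xi\|^2=\frac{\|v\|_2^2}{L^2N}+\frac1L\sum_{j=1}^L\|w_j\|_2^2 .
\]
For $\tau\in\{0,\dots,L\}^N$ and $a\in\{0,1\}^L$ put
\begin{align*}
\xi(\tau,a)&=\big(\tau,\ a_1E_1(A_1(\tau)),\dots,a_LE_L(A_L(\tau))\big),\\
V(\tau,a)&=\sum_{i=1}^NM^{-\tau_i}+\sum_{j=1}^LM^{-j}(1-a_j).
\end{align*}
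Let $K$ be the convex hull of the points $\xi(\tau,a)$. It contains $0=\xi(0,0)$ and lies in the ball of radius $\sqrt2$. For $\xi\in K$ let
\[
R(\xi)=\min\{\E_\mu[V(\tau,a)]:\E_\mu[\xi(\tau,a)]=\xi\},
\]
where $\mu$ ranges over the distributions of $(\tau,a)$. As the lower convex envelope of finitely many values, $R$ agrees on $K$ with a maximum of finitely many affine functions. We use that maximum to extend it to the whole space.

Finally, let $\eta=1/(L\sqrt N)$ and $g_i(\xi)=\eta v_i+\psi_i(w)$, where
\begin{equation}\label{psi}
\psi_i(w)=\frac1L\max_{(\sigma,e)}\Big\{\sum_{j=1}^e\Big(\ip{E_j(A_j(\sigma))}{w_j}-\frac12\Big)-|A_e(\sigma)|\Big\}.
\end{equation}
The maximum is over all $\sigma\in\{0,\dots,L\}^N$ and $0\le e\le L$ such that $i\notin A_e(\sigma)$. The function $\psi_i$ is nondecreasing in every coordinate of $w$.

\begin{proof}[Proof of Theorem \ref{T-weights}]
The terms $\eta v_i$ and $\psi_i(w)$ are $1$-Lipschitz and depend on orthogonal coordinates, so $g_i$ is $\sqrt2$-Lipschitz. The choice $e=0$ shows that $\psi_i\ge0$, and clearly $\psi_i(0)=0$. On $K$ we have $\psi_i\le1/2$ and $0\le\eta v_i\le N^{-1/2}\le1/2$. This proves (1).

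For (2), fix $y$ and a minimizer $\xi=(v,w)$, and let $\mu$ attain the minimum that defines $R(\xi)$. Put $f_i(s)=M^{-s}+\eta y_is$. Then $\mu$ minimizes, among all distributions of $(\tau,a)$, the functional
\[
J(\mu)=\E_\mu\Big[\sum_if_i(\tau_i)+\sum_jM^{-j}(1-a_j)\Big]+\sum_iy_i\psi_i(w(\mu)),
\]
where $w(\mu)$ is the $w$-part of $\E_\mu[\xi(\tau,a)]$. Let $t_i$ be a minimizer of $f_i$ on $\{0,\dots,L\}$, and let $t=(t_1,\dots,t_N)$. If $y_i=0$ then $t_i=L$. If $t_i\ge1$, the inequality $f_i(t_i)\le f_i(t_i-1)$ gives
\begin{equation}\label{ybound}
\eta y_i\le M^{1-t_i}.
\end{equation}

\smallskip
\emph{Step 1: every atom $(\tau,a)$ of $\mu$ has $|\tau_i-t_i|\le1$ for all $i$.}
Suppose that $|\tau_i-t_i|\ge2$, and let $s=\min\{\tau_i,t_i\}$. We have
\[
f_i(s)-2f_i(s+1)+f_i(s+2)=M^{-s}(1-1/M)^2\ge M^{-s}/4 .
\]
Since $f_i$ is convex and minimized at $t_i$, this implies $f_i(\tau_i)-f_i(t_i)\ge M^{-s}/4$.

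Modify the atom by changing $\tau_i$ to $t_i$ and setting $a_j=0$ for all $j>s$. The sets $A_j(\tau)$ with $j\le s$ do not change. So no coordinate of $w(\mu)$ increases, and none of $\psi_1,\dots,\psi_N$ increases. The sum $\sum_jM^{-j}(1-a_j)$ increases by at most $M^{-s}/(M-1)<M^{-s}/4$. Hence $J$ strictly decreases, a contradiction.

\smallskip
\emph{Step 2: few levels are crowded.}
Let $\nu(j)=|\{i:|t_i-j|\le1\}|$ and $\nu(I)=\sum_{j\in I}\nu(j)$, so that $\nu([L])\le3N$. If $\nu(j)=0$, Step~1 gives $A_j(\tau)=A_j(t)$ for every atom, and thus
\begin{equation}\label{clear}
w_j=\alpha_jE_j(A_j(t)),\qquad\alpha_j=\E_\mu[a_j]\in[0,1].
\end{equation}
At every level, $w_j$ is nonnegative and $\|w_j\|_2\le1$.

Call a level \emph{crowded} if it lies in an interval $I\subset[L]$ with $|I|\le6\nu(I)$. In a minimal cover of the crowded levels by such intervals, no level lies in more than two of them. So there are at most $36N$ crowded levels. A level $j$ that is not crowded has $\nu(j)=0$, as the choice $I=\{j\}$ shows.

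\smallskip
\emph{Step 3: if $j$ is not crowded and $t_i<j$, then every maximizer $(\sigma,e)$ in \eqref{psi} has $e<j$.}
Suppose that $e\ge j$. For $j\le j'\le e$, the index $i$ belongs to $A_{j'}(t)$ but not to $A_{j'}(\sigma)$. Let $s$ be the largest element of $\{0,\dots,e\}$ with $A_s(\sigma)=A_s(t)$. Then the interval $I=\{s+1,\dots,e\}$ contains $j$, and the two chains differ at every level of $I$. Put
\[
h=|A_e(t)\setminus A_s(t)|,\qquad h'=|A_e(\sigma)\setminus A_s(\sigma)| .
\]
Then $h+h'\ge1$. Also $h\le\nu(I)$, because each $x\in A_e(t)\setminus A_s(t)$ has $t_x+1\in I$.

Apply Lemma~\ref{L-hash} to the list formed by the pairs $(x,t_x)$ for $x\in A_e(t)\setminus A_s(t)$ and the pairs $(x,\sigma_x)$ for $x\in A_e(\sigma)\setminus A_s(\sigma)$. For $j'\in I$, the vector $\Delta_{j'}$ equals $\mathbf 1_{A_{j'}(t)}+\mathbf 1_{A_{j'}(\sigma)}$, which is nonzero. So the two sets have the same hash at fewer than $h+h'$ levels of $I$. In addition, at most $\nu(I)$ levels $j'\in I$ have $\nu(j')>0$. At all other levels of $I$, \eqref{clear} gives $\ip{E_{j'}(A_{j'}(\sigma))}{w_{j'}}\le1/4$. At the exceptional levels this inner product is at most $1$.

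The pair $(\sigma,s)$ is also allowed in \eqref{psi}. Comparing it with the maximizer $(\sigma,e)$, we get
\begin{align*}
0&\le\sum_{j'\in I}\Big(\ip{E_{j'}(A_{j'}(\sigma))}{w_{j'}}-\frac12\Big)-h'\\
&\le-\frac{|I|}4+\frac34\big(\nu(I)+h+h'\big)-h'\ \le\ -\frac{|I|}4+\frac32\,\nu(I).
\end{align*}
Thus $|I|\le6\nu(I)$ and $j$ is crowded, a contradiction.

\smallskip
\emph{Step 4: if $j$ is not crowded, then $\alpha_j=1$.}
Otherwise some atom has $a_j=0$. Move a small mass $\zeta>0$ from it to the same pair $(\tau,a)$ with $a_j$ changed to $1$. The expectation in $J$ decreases by $\zeta M^{-j}$, and the only change in $w$ is that $w_j$ increases by $\zeta E_j(A_j(t))$.

Since $\nu(j)=0$, each $i$ has $t_i\le j-2$ or $t_i\ge j+2$. In the first case, Step~3 shows that none of the affine functions attaining the finite maximum in \eqref{psi} involves $w_j$. So $\psi_i$ is unchanged when $\zeta$ is small. In the second case $\psi_i$ increases by at most $\zeta/L$, and \eqref{ybound} gives $y_i/L\le\sqrt N\,M^{-j-1}$. The change in $J$ is therefore at most
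\[
-\zeta M^{-j}+\zeta N^{3/2}M^{-j-1}<0,
\]
which contradicts the minimality of $\mu$.

\smallskip
\emph{Step 5: conclusion.}
Let $y_i=0$. Then $t_i=L$, so $i\notin A_L(t)$ and the pair $(t,L)$ is allowed in \eqref{psi}. The inner product $\ip{E_j(A_j(t))}{w_j}$ is nonnegative at every level. By \eqref{clear} and Step~4, it equals $1$ at every level that is not crowded. Hence
\[
g_i(\xi)\ge\psi_i(w)\ge\frac{(L-36N)-L/2-N}L=\frac14 . \qedhere
\]
\end{proof}

\end{document}
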